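# A Rounding Proof of Consistency and Asymptotic Normality for Post-Prediction Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-prediction inference combines a few measured outcomes with many outcomes imputed by a machine learning model. Its validity rests on a limit theorem for the root of a two-sample estimating equation, given for the PSPA estimator by Miao et al. (2023). We give a short, self-contained proof in which both conclusions follow from one elementary lemma. Rounding the parameter to a fixed absolute precision yields consistency. Rounding it to a fixed number of significant digits yields asymptotic normality. The proof never differentiates the sample equation and uses no empirical process theory. Its hypotheses are weaker than those used in the original proof, and they allow nondifferentiable estimating functions. We also show by example that the conditions printed with the original theorem, which omit assumptions that its proof uses, are not sufficient.

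## 1 Introduction

When an outcome is expensive to measure, it is common to measure it on a small sample and predict it on a large one. Prediction-powered inference uses the small sample to remove the bias of the predictions (Angelopoulos et al., 2023a). The PoSt-Prediction Adaptive (PSPA) estimator of Miao et al. (2023) adds a vector of weights that controls how much the predictions contribute. Their Theorem 1 asserts that this estimator is consistent and asymptotically normal however inaccurate the predictions are.

The difficulty in such a theorem is that the estimating equation must be controlled at a random point. The original proof quotes a uniform law of large numbers and a consistency theorem. It then proves uniform convergence of the sample Jacobian and inverts a Taylor expansion. For estimating functions that are only Lipschitz, the usual proof goes through a Donsker theorem.

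We instead round the parameter to a deterministic set and add up the expected errors over that set. The argument has two features.

- **One lemma for both conclusions.** Consistency and normality differ only in the rounding rule.
- **Elementary tools.** We use the variance of a sample mean, dominated convergence, and the central limit theorem at the true parameter.

We make three contributions. (i) We prove the theorem in this way, quoting no result about estimators or uniform convergence. (ii) We replace continuous differentiability by a Lipschitz condition whose constant need only be integrable. (iii) We show that the theorem as literally printed is false, so that assumptions of the kind used in its original proof are needed.

Section 2 sets up the problem, illustrates the idea and reviews earlier work. Section 3 states the theorem and relates it to the original statement. Section 4 gives extensions, Section 5 compares the proofs, and Section 6 concludes. The whole proof of the main theorem is Appendix A.1.

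## 2 Problem Formulation

Let $W=(Y,X,Z)$ consist of an outcome, covariates and auxiliary predictors. The target $\theta_0\in\Theta\subset\mathbb R^q$ is a zero of
$$\mu(\theta)=\mathbb E\,\psi(Y,X;\theta),$$
where $\psi$ takes values in $\mathbb R^q$. We observe $n$ labeled copies of $W$ and $N$ unlabeled copies of $(X,Z)$. Averages over these samples are written $P_n$ and $Q_N$, and $|\cdot|$ is the Euclidean norm.

Fix a predictor $\hat f$ and a weight vector $\omega$, and put $D=\operatorname{diag}(\omega)$. Suppressing the dependence on $W$, define
$$h(\theta)=D\,\psi(\hat f(Z),X;\theta),\qquad g(\theta)=\psi(Y,X;\theta)-h(\theta).$$
The PSPA estimator $\hat\theta$ is the zero of $\Psi=P_ng+Q_Nh$. Since $\mathbb Eg+\mathbb Eh=\mu$,
$$\Psi-\mu=(P_n-\mathbb E)g+(Q_N-\mathbb E)h. \tag{1}$$

### 2.1 Example: a scalar parameter

Take $q=1$, $\theta_0=0$ and $\omega=0$, and let $\psi$ be 1-Lipschitz in the parameter on $[-1,1]$. Asymptotic normality follows once the remainder $\Delta(t)=\Psi(t)-\Psi(0)-\mu(t)$ is shown to be uniformly small relative to $|t|+n^{-1/2}$.

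Keep the first $d$ significant digits of $t$. This moves $t$ by at most $10^{1-d}|t|$, and it moves $\Delta(t)$ by at most twice as much. The set $S$ of rounded values has at most $2\cdot10^d$ elements in each decade. Although it is infinite, it therefore satisfies $\sum_{s\in S}|s|<\infty$. The variance of a mean gives $\mathbb E|\Delta(s)|\le|s|/\sqrt n$, so
$$\mathbb E\sum_{s\in S}\frac{|\Delta(s)|}{|s|+n^{-1/2}}\le\sum_{s\in S}\min\{|s|,n^{-1/2}\}\longrightarrow0 .$$
As $d$ is arbitrary, this is the required bound.

### 2.2 Related work

Weighted post-prediction equations are also studied by Angelopoulos et al. (2023b), with a scalar weight, and by Gan et al. (2023), with a matrix weight. Gronsbell et al. (2024) compare these proposals. Recent analyses follow the classical route: Lee and Kim (2026) appeal to standard Z-estimation theory, and Chen et al. (2026) combine uniform convergence with an integrated Jacobian.

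The closest predecessor of our argument is Lemma 3 of Huber (1967). The ratio bound that we prove is of the type he introduced, and so is the use of cells whose size is proportional to their distance from $\theta_0$. The passage from such a bound to normality is standard (Huber, 1967; Pollard, 1985; van der Vaart, 1998, Theorem 5.21). Finite covers in consistency proofs go back to Wald (1949). Rounding an estimator is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). What we add is that a single summable grid, independent of the sample size, reduces the ratio bound to a sum of first moments. The uniform law of large numbers is then a special case of the same computation.

Fixed point theorems offer another approach. Contractions are used for smooth equations by Yuan and Jennrich (1998) and Kuchibhotla (2018). We borrow the combination of Brouwer's theorem with uniqueness of the root, as in van de Geer (2014, Lemma 6.1), for Corollary 1 only.

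## 3 Consistency and asymptotic normality by rounding

### 3.1 Main theorem

The first four conditions are those of Miao et al. (2023). As in their proof, continuity refers to the summands of $\Psi$.

- **(C1)** $\Theta$ is compact, and $\theta_0$ is the only zero of $\mu$ in $\Theta$.
- **(C2)** $g$ and $h$ are almost surely continuous on $\Theta$, and $\Psi$ has exactly one zero $\hat\theta$ in $\Theta$. The latter need only hold with probability tending to one.
- **(C3)** $\sup_{\Theta}\mathbb E|\psi(Y,X;\theta)|^2$ and $\sup_\Theta\mathbb E|h(\theta)|^2$ are finite.
- **(C4)** The two samples are independent i.i.d. samples from the same population.

The next two conditions hold whenever the assumptions used in their proof hold, as explained in Section 3.2.

- **(E)** $\mathbb E\sup_\Theta(|g|+|h|)<\infty$.
- **(C5′)** On a closed ball $B$ centered at $\theta_0$, the functions $g$ and $h$ are almost surely Lipschitz with a constant $L(W)$ such that $\mathbb EL<\infty$. Moreover, $\mu$ has a nonsingular derivative $A$ at $\theta_0$.

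**Theorem 1.** *Assume (C1)–(C4) and (E), and let $n,N\to\infty$.*

*(a) $\hat\theta\to\theta_0$ in probability.*

*(b) If (C5′) also holds and $n/N\to\rho\in[0,\infty)$, then*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,A^{-1}VA^{-\mathrm T}\big),\qquad V=\operatorname{Var}g(\theta_0)+\rho\operatorname{Var}h(\theta_0).$$

See Appendix A.1 for the proof.

### 3.2 Relationship with the original statement

**Hypotheses.** The original proof rests on Lemma 1 of Miao et al. (2023), which assumes an integrable envelope. That assumption is (E). It does not follow from (C3), where the supremum is outside the expectation.

Their paper also contains two versions of Condition (C5). The version used in the proof is stated in their appendix. It requires the observed and predicted estimating functions to be continuously differentiable near $\theta_0$, with derivatives bounded by an integrable function. Together with their nonsingularity assumption, this implies (C5′) by the mean value inequality. Dominated convergence then gives $A=\mathbb E[\partial\psi(Y,X;\theta_0)/\partial\theta]$. Thus Theorem 1 covers every case that the original proof covers. It also covers the pathwise Lipschitz condition of van der Vaart (1998, Theorem 5.21), the book cited there for the conditions.

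The version printed in their main text asks only for a nonsingular $A$ and a mean-square bound near $\theta_0$:
$$\mathbb E|\psi(Y,X;\theta)-\psi(Y,X;\theta')|^2\le C|\theta-\theta'|^2. \tag{2}$$
No proof can work from the printed conditions alone.

**Proposition 1.** *There are two examples with $q=4$, $\omega=0$ and $A=-I$, both satisfying (C1)–(C4) and (2). In the first, $\hat\theta$ is inconsistent. In the second, $\psi$ is bounded, so that (E) holds, but $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability.*

The construction is in Appendix A.2 and plays no part in the proof of Theorem 1.

**Covariance.** In the original notation, evaluated at $\theta_0$, $M_1$ is the variance of $\psi(Y,X;\theta_0)$ and $M_2=M_3$ is the variance of $\psi(\hat f(Z),X;\theta_0)$. The covariance of the first vector with the second is $M_4$. Expanding $V$ gives
$$V=M_1+D(M_2+\rho M_3)D-M_4D-DM_4^{\mathrm T}.$$
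Miao et al. (2023) write $-2DM_4$ for the cross terms and $A^{-1}$ for $A^{-\mathrm T}$. The formulas agree when $A$ and $M_4$ are symmetric and $M_4$ commutes with $D$. In general the printed matrix need not be symmetric and must be read as above.

## 4 Extensions

### 4.1 Removing the envelope

At an interior parameter, asymptotic normality holds with (C3) exactly as printed.

**Corollary 1.** *If $\theta_0$ is interior to $\Theta$, then Theorem 1(b), and hence consistency under (C5′), holds without (E).*

See Appendix A.3 for the proof.

### 4.2 Predicted covariates and approximate roots

The proof of Theorem 1 uses only the fact that $h$ can be computed in both samples. It therefore applies unchanged to predicted covariates and to a full weight matrix $D$. It also makes no use of the uniqueness of the sample root. Any estimator in $\Theta$ with $\Psi(\hat\theta)=o_P(1)$ satisfies (a), and any with $\Psi(\hat\theta)=o_P(n^{-1/2})$ satisfies (b).

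## 5 Comparison with existing proofs

| Proof | Local hypothesis | Work needed for normality |
|---|---|---|
| Taylor expansion (Miao et al., 2023) | Continuous, dominated derivative | Quoted uniform law for Jacobians; row-wise expansion; inversion of a random matrix |
| Contraction (Yuan and Jennrich, 1998; Kuchibhotla, 2018) | Differentiable equation | Uniform control of the Jacobian; a fixed point theorem |
| Donsker classes (van der Vaart, 1998) | Square-integrable Lipschitz constant | Bracketing entropy; chaining; asymptotic equicontinuity |
| Concentric cubes (Huber, 1967) | Two moments of local oscillations | A partition depending on $n$; tail bounds in each cell; a separate argument for the central cube |
| Rounding | Integrable Lipschitz constant | A second use of the lemma that gave consistency |

To be self-contained, the Taylor proof must first establish the uniform law of large numbers that it quotes from Tauchen (1985). Our lemma has a proof of about the same length as that law. It already contains the remainder bound, so the analysis of the Jacobian disappears. For Lipschitz equations the saving is larger, because the lemma replaces a Donsker theorem.

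## 6 Discussion

Both halves of the PSPA limit theorem reduce to summing expected errors over a set of rounded parameter values. The sum converges because the standard deviation of an increment is proportional to its length, after truncating the Lipschitz constant. Discontinuous estimating functions, such as those for quantiles, lack this property. Huber's longer argument covers them, but they are excluded by (C2), both here and in the original theorem.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

In the following lemma, $P_m$ is the average over $m$ i.i.d. copies of $W$, and $F(t)$, $L$ and $R$ are functions of $W$.

**Lemma 1.** *Let $T\subset\mathbb R^q$ be compact, and let $w:T\to[0,\infty)$ and $F:T\to\mathbb R^q$ be continuous, with $|F(t)|\le Lw(t)$ and $\mathbb EL<\infty$. Suppose that for every $\varepsilon>0$ there are a map $\pi:T\to T$ with countable range $S$ and a variable $R\ge0$ with $\mathbb ER\le\varepsilon$ such that*
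$$\sum_{s\in S}w(s)<\infty,\qquad w(\pi t)\le w(t),\qquad|F(t)-F(\pi t)|\le R\,w(t)\quad(t\in T).$$
*Then*
$$\xi_m:=\sup_{t\in T}\frac{|(P_m-\mathbb E)F(t)|}{w(t)+m^{-1/2}}\longrightarrow0\quad\text{in mean.}$$

*Proof.* Put $F_K=F\,1\{L\le K\}$ and $R_K=R+L\,1\{L>K\}$. Then $|F(t)-F_K(\pi t)|\le R_Kw(t)$, and so
$$\xi_m\le P_mR_K+\mathbb ER_K+\sum_{s\in S}\frac{|(P_m-\mathbb E)F_K(s)|}{w(s)+m^{-1/2}}.$$
Since $|F_K(s)|\le Kw(s)$, the variance of a mean gives $\mathbb E|(P_m-\mathbb E)F_K(s)|\le Kw(s)m^{-1/2}$. Hence
$$\mathbb E\xi_m\le2\varepsilon+2\,\mathbb E[L\,1\{L>K\}]+K\sum_{s\in S}\min\{w(s),m^{-1/2}\}.$$
Let $m\to\infty$ and then $K\to\infty$, using dominated convergence each time. Finally let $\varepsilon\to0$. ∎

Below, $\phi$ stands for either $g$ or $h$.

**(a) Absolute rounding.** Take $T=\Theta$, $w\equiv1$ and $F=\phi$, which has an integrable envelope by (E). Let $\pi$ send each point to a nearest point of a finite $\eta$-net of $\Theta$, and put $R=\sup_{|\theta-\theta'|\le\eta}|\phi(\theta)-\phi(\theta')|$. By uniform continuity and dominated convergence, $\mathbb ER\to0$ as $\eta\to0$. Lemma 1 and (1) give
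$$|\mu(\hat\theta)|\le\sup_\Theta|\Psi-\mu|=o_P(1).$$
The function $\mu$ is continuous by dominated convergence. By (C1), $|\mu|$ is therefore bounded away from zero outside each neighborhood of $\theta_0$. Thus $\hat\theta\to\theta_0$ in probability.

**(b) Relative rounding.** Shrink $B$ to have radius at most one. Take $T=B-\theta_0$, $w(t)=|t|$ and $F(t)=\phi(\theta_0+t)-\phi(\theta_0)$. Set $\pi0=0$. If $2^{-k}\le|t|<2^{1-k}$ with $k\ge0$, obtain $\pi t$ by rounding each coordinate of $t$ toward zero to a multiple of $\eta2^{-k}$.

Then $|\pi t|\le|t|$ and $|t-\pi t|\le\eta\sqrt q\,|t|$, so we may take $R=\eta\sqrt q\,L$. Each $k$ contributes to $S$ at most $(1+4/\eta)^q$ points, each of norm less than $2^{1-k}$. Hence $\sum_{s\in S}|s|<\infty$. Since $N^{-1/2}=O(n^{-1/2})$, Lemma 1 and (1) give
$$\sup_{\theta\in B}\frac{|\Psi(\theta)-\Psi(\theta_0)-\mu(\theta)|}{|\theta-\theta_0|+n^{-1/2}}=o_P(1). \tag{3}$$

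Put $u=\sqrt n(\hat\theta-\theta_0)$. By (a), $\hat\theta\in B$ with probability tending to one, and differentiability gives $\sqrt n\,\mu(\hat\theta)=Au+o_P(|u|)$. Evaluating (3) at $\hat\theta$ yields
$$Au+\sqrt n\,\Psi(\theta_0)=o_P(1+|u|). \tag{4}$$
By (1), (C3) and the central limit theorem for the two independent samples,
$$\sqrt n\,\Psi(\theta_0)=\sqrt n(P_n-\mathbb E)g(\theta_0)+\sqrt{n/N}\,\sqrt N(Q_N-\mathbb E)h(\theta_0)\xrightarrow{d}\mathcal N(0,V).$$
As $A$ is invertible, (4) gives $|u|\le O_P(1)+o_P(|u|)$, so $u=O_P(1)$. Then (4) reads $u=-A^{-1}\sqrt n\,\Psi(\theta_0)+o_P(1)$, which proves (b). ∎

### A.2 Proof of Proposition 1

The first three coordinates of the estimator will be a sample mean whose digits reveal individual observations. The fourth equation has narrow spikes that detect this.

**Construction.** For $j\ge1$ let $\varepsilon_j=2^{-5^{j+1}}$ and $\delta_j=\varepsilon_j^4$, so that $\varepsilon_{j+1}=\varepsilon_j\delta_j$. Let $X=(J,U)$, where $J$ is a positive integer with $\mathbb P(J\ge j)=j^{-1/5}$. Given $J=j$, let $U$ be uniform on the $\varepsilon_j^{-9}$ points of $\delta_j\mathbb Z^3\cap[0,\varepsilon_j)^3$. Put $t_0=\mathbb EU$. For $a\in\{0,1\}$ define
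$$b(t)=\max_{1\le k\le J}\big[1-\delta_J^{-1}\operatorname{dist}_\infty(kt-U,\varepsilon_J\mathbb Z^3)\big]_+,\qquad\gamma(t)=J^a\min\{1,J|t-t_0|\}\,b(t),$$
where $k$ is an integer, and let $\bar\gamma(t)=\mathbb E\gamma(t)$. On $\Theta=[-\frac18,\frac18]^3\times[-1,1]$, with $\theta=(t,s)$, set
$$\psi(X;\theta)=\big(U-t,\ (1-s)\{\gamma(t)-\bar\gamma(t)\}-s\big).$$

**The conditions hold.** The function $\gamma$ is $2J^2/\delta_J$-Lipschitz. For fixed $t$, $k$ and $J$, at most eight values of $U$ make the bracket positive. Hence $\mathbb P(\gamma(t)\ne0\mid J=j)\le8j\varepsilon_j^9$, and
$$\mathbb E|\gamma(t)-\gamma(t')|^2\le\sup_j(64j^5\varepsilon_j)\,|t-t'|^2\le|t-t'|^2 .$$
Since $\gamma(t_0)=0$, this gives (C3), (2), continuity of $\psi$, and $0\le\bar\gamma(t)\le|t-t_0|<\frac12$. Also $\mu(t,s)=(t_0-t,-s)$, so (C1) holds with $\theta_0=(t_0,0)$ and $A=-I$. For every sample, the only zero of $\Psi$ is
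$$\hat t=P_nU,\qquad\hat s=\frac G{1+G},\qquad\text{where } G=(P_n\gamma)(\hat t)-\bar\gamma(\hat t)>-\tfrac12 .$$
This point lies in $\Theta$, so (C2) holds.

**The conclusions fail.** Call observation $i$ *rare* if $J_i\ge n^2$. The following three events have probability tending to one.

1. There are at least $n^{3/5}/2$ rare observations. Indeed, their number is binomial with mean $n^{3/5}$.
2. The rare observations have distinct values of $J$. Indeed, $\mathbb P(J=j)\le j^{-6/5}$, so a tie has probability at most $n^2\cdot n^{-12/5}$.
3. $n^2|\hat t-t_0|\ge1$, by the central limit theorem.

On these events, consider a rare observation $i$ with $J_i=j$. Every $U_l$ with $J_l<j$ lies in $\varepsilon_j\mathbb Z^3$. The sum of the $U_l$ with $J_l>j$ has sup norm at most $n\varepsilon_{j+1}\le j\varepsilon_j\delta_j\le\delta_j/2$. Thus $n\hat t-U_i$ is within $\delta_j/2$ of $\varepsilon_j\mathbb Z^3$. Taking $k=n\le j$ shows that $b(\hat t)\ge\frac12$ for this observation. Therefore
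$$(P_n\gamma)(\hat t)\ge\tfrac14n^{2a-2/5},\qquad\text{whereas}\qquad\bar\gamma(\hat t)\le|\hat t-t_0|=O_P(n^{-1/2}).$$

If $a=1$, then $G\to\infty$ and $\hat s\to1$ in probability, so $\hat\theta$ is inconsistent. If $a=0$, then $\psi$ is bounded, $G\le1$ and $\sqrt n\,G\to\infty$ in probability. Hence $\sqrt n\,\hat s\to\infty$ in probability. ∎

### A.3 Proof of Corollary 1

The proof of Theorem 1(b) uses (E) only through consistency. In particular, (3) and $\Psi(\theta_0)=o_P(1)$ hold without it, and they give $\sup_B|\Psi-\mu|=o_P(1)$.

Fix any $r>0$ so small that the ball of radius $r$ about $\theta_0$ lies in $B\cap\Theta$ and $|t-A^{-1}\mu(\theta_0+t)|\le r/2$ for $|t|\le r$. With probability tending to one, the map $t\mapsto t-A^{-1}\Psi(\theta_0+t)$ sends $\{|t|\le r\}$ into itself. By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point. Here a fixed point $t$ gives a zero $\theta_0+t$ of $\Psi$, which equals $\hat\theta$ by (C2). Thus $\mathbb P(|\hat\theta-\theta_0|\le r)\to1$ for all small $r$, which is consistency. ∎
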